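# Universal Prediction of Large Volatility Matrices in Stationary Exchangeable Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing predictors of large volatility matrices rest on a specified structure, such as a fixed factor space, a low-rank tensor, or given covariates that drive the loadings. This paper shows that no such structure has to be specified when the market is stationary over days and exchangeable across assets. We consider jump diffusions with finite mean volatility, drift and jump count, observed with noise that is independent of prices. One procedure, Sorted Tensor POET (ST-POET), predicts the conditional expected volatility matrix consistently in nuclear norm per asset. The convergence is uniform in the number of assets, and the factor space may move every day. Under a second moment condition, we also find the exact limiting error of the best fixed low-rank tensor. It vanishes if and only if rebalancing hedges daily gains nothing over holding them fixed. Finally, for balanced sorts and bounded conditional second moments, the sorting step learns covariances at a minimax rate that depends on neither the number of assets nor the number of groups.

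## 1 Introduction

Forecasts of volatility matrices are a basic input to hedging and portfolio choice. High-frequency prices measure each day's integrated volatility matrix accurately, even with microstructure noise and jumps (Jacod et al., 2009; Mancini, 2009; Christensen et al., 2010). The harder problem is to learn how this matrix evolves, because the number of its entries usually far exceeds the number of days.

The standard response is to restrict the dynamics. Tao et al. (2011), Kim and Fan (2019) and Shin et al. (2021) keep the factor space fixed. Choi and Kim (2024) stack the daily matrices into a tensor with a Tucker decomposition. Their eigenvectors can rotate, but only inside one fixed low-dimensional space. Yuan et al. (2026) use a matrix autoregression with fixed response and predictor spaces. Other methods let loadings move with chosen states or characteristics (Kelly et al., 2019; Pelger and Xiong, 2022; Alouadi and Lehalle, 2026). This leaves two questions. Can a large volatility matrix be predicted when nothing is known about how its eigenvectors move? And exactly when is a fixed tensor factor structure adequate?

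This paper answers both for markets that are stationary over days and exchangeable across assets. We keep the Tucker form of Choi and Kim (2024), but replace its cross-sectional loading matrix by the membership matrix of portfolios that are re-sorted daily. We then apply a principal orthogonal complement step (POET; Fan et al., 2013) and select the tuning parameters by past performance. Under first moment conditions and price-independent noise, the resulting forecast converges to the conditional expectation given the entire past. For a given market, the number of days needed for a given accuracy is bounded uniformly in the number of assets (Theorem 3.1). No rank, eigengap, smoothness, mixing or ergodicity condition is imposed. With second moments, Theorem 3.2 gives the exact limiting error of fixed tensor structures and a hedging criterion for it to vanish. Theorem 3.3 shows that, for balanced sorts and bounded conditional second moments, the number of moving groups does not affect the learning rate.

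The closest earlier results concern universal prediction of stationary series of fixed dimension (Ornstein, 1978; Algoet, 1999; Biau et al., 2010; Jones et al., 2012). They give no control as the dimension grows, and stationarity alone cannot give any (Remark 3.3). Exchangeability was used for panels with common shocks by Andrews (2005) and advocated for factor models by Barigozzi and Hallin (2024). Our factor representation is a conditional version of the theorem of Dovbysh and Sudakov (1982), proved along the lines of Panchenko (2010). We also borrow sorting as nonparametric regression (Cattaneo et al., 2020), exponential weighting and follow-the-leader arguments (Cesa-Bianchi and Lugosi, 2006), and the splitting into compact and weakly mixing parts from ergodic theory (Furstenberg, 1977). To our knowledge, the dimension-uniform consistency theorem and the characterization of tensor factor structure are new.

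Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

## 2 Model Setup and Estimation Procedure

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius (Hilbert–Schmidt) and nuclear norms. For symmetric $A$, $A_+$ is its positive part. For $A\succeq0$, $\tau_r(A)$ is the sum of all but its $r$ largest eigenvalues. The clipping $[x]_M=(-M)\vee(x\wedge M)$ acts entrywise on matrices. Mode products are denoted by $\times_s$, and the mode-3 matricization by $\mathcal M_3$. For positive definite $A$ and $B$, the Stein loss is
$$\mathrm{St}(A,B)=\operatorname{tr}(B^{-1}A-I)-\log\det(B^{-1}A).$$

### 2.1 A Model Setup

The market contains assets $i=1,2,\dots$, of which the first $p\ge2$ are observed. Day $l\in\mathbb Z$ is the interval $(l-1,l]$. The log-prices satisfy
$$dX_i(t)=\mu_i(t)\,dt+dZ_i(t)+dJ_i(t),\qquad t\in\mathbb R,$$
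with all increments adapted to a filtration $(\mathcal G_t)$. Each $Z_i$ is a continuous martingale, and $d[Z_i,Z_j]=\gamma_{ij}\,dt$. Each $J_i$ is right-continuous and piecewise constant, has $\Lambda_{l,i}$ jumps on day $l$, and has no fixed jump times. Optional $\mathcal G_l$-measurable covariates $c_{l,i}\in\mathbb R^d$ are observed at the close of day $l$. Prices are observed as
$$Y_i(j/m)=X_i(j/m)+\varepsilon_{j,i},\qquad j=0,\dots,mD.$$

The integrated volatility matrix is $\Gamma_l=(\int_{l-1}^l\gamma_{ij}\,dt)_{i,j\le p}$. For $P\in\{2,3,\dots,\infty\}$, let $\mathcal I_l^P$ be generated by all price increments and covariates of the first $P$ assets up to time $l$. The target is $E(\Gamma_{D+1}\mid\mathcal I_D^p)$. It conditions on the infinite, continuous, noise-free past.

We encode this past by *signals*. Let $z_{l,i}=(z_{l,i}^{(1)},z_{l,i}^{(2)},\dots)$ list the variables $\tanh\{X_i(l-1)-X_i(l-1-v)\}$ for rational $v>0$, and the hyperbolic tangents of the coordinates of $c_{l-v,i}$ for integer $v\ge1$. The order is fixed, and the $s$th signal has $v\le s$. The sequences $z_{l,i}$, $i\le P$, generate $\mathcal I_{l-1}^P$. Let $\phi_1,\phi_2,\dots$ list all monomials in the signals, with $\phi_s$ involving only the first $s$ of them.

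### 2.2 Sorted Tensor POET

The procedure builds a candidate forecast for each $h=(r,M,k)\in\{1,\dots,N\}^3$. Here $r$ is a rank, $M$ a clipping level and $k$ a sorting resolution. The constants $b,q,u,n,N,\alpha,\eta,\theta$ are given in Section 2.3.

1. Let $\bar Y_i(t)$ average the last $b$ observations at or before $t$. With $t_j=l-1+j/q$, put
$$y_{l,j}=\big([\bar Y_i(t_j)-\bar Y_i(t_{j-1})]_u\big)_{i\le p},\qquad \hat\Gamma_l=\sum_{j=1}^q y_{l,j}y_{l,j}^\top .$$

2. Compute the signals $\hat z_{l,i}$ with $\bar Y_i$ in place of $X_i$, and let $\hat x_l^{(s)}=p^{-1}\sum_{i\le p}\phi_s(\hat z_{l,i})$. The asset labels and the market label are
$$\hat a_{l,i}=\big(\lfloor2^k(\hat z_{l,i}^{(s)}-\theta)\rfloor\big)_{s\le k},\qquad \hat g_l=\big(\lfloor2^k(\hat x_l^{(s)}-\theta)\rfloor\big)_{s\le k}.$$

3. Let $\hat{\mathcal F}_l(a,a',g)$ be the average of $\hat\Gamma_{l',ij}$ over all $l-n\le l'<l$ and $i\ne j$ with $(\hat a_{l',i},\hat a_{l',j},\hat g_{l'})=(a,a',g)$, clipped to $[-M,M]$. Empty averages are zero. Define $\hat G_l(a,g)$ in the same way from the diagonal entries. The pilot forecast is
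$$\tilde\Gamma_{l,ij}=\hat{\mathcal F}_l(\hat a_{l,i},\hat a_{l,j},\hat g_l)\quad(i\ne j),\qquad\tilde\Gamma_{l,ii}=\hat G_l(\hat a_{l,i},\hat g_l).$$

4. Let $\hat\Psi_l$ retain the $r$ largest eigenvalues of $(\tilde\Gamma_l)_+$, with their eigenvectors. The candidate is
$$H_l^h=\hat\Psi_l+\operatorname{diag}\{(\tilde\Gamma_{l,ii}-\hat\Psi_{l,ii})_+\}.$$

5. Let $\psi(H,A)=\operatorname{tr}\{(I+H)^{-1}(A-H)\}+\log\det(I+H)$, a regularized QLIKE loss (Patton, 2011). Apply it at three scales:
$$S(H,A)=p^{-1}\psi(H,A)+\psi(H/p,A/p)+\psi(\operatorname{tr}H/p,\operatorname{tr}A/p).$$
Put $\ell_l(h)=S(H_l^h,\hat\Gamma_l)$ and $R_l(h)=\sum_{j=0}^{n-1}(1-\alpha)^j\ell_{l-1-j}(h)$. Define probability weights $w_l(h)\propto\exp\{-\eta R_l(h)\}$.

6. Let $\rho(A,B)=1\wedge p^{-1}\|A-B\|_*$. The forecast $\hat H_{D+1}$ is the candidate $H_{D+1}^h$ that minimizes $\sum_{h'}w_{D+1}(h')\rho(H_{D+1}^h,H_{D+1}^{h'})$.

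Ties are broken by a fixed measurable rule. Off the diagonal, the pilot equals
$$\hat{\mathcal F}_l\times_1Q_l\times_2Q_l\times_3v_l,$$
where $Q_l$ is the membership matrix of the sort and $v_l$ indicates the market label. Thus the cross-sectional loading matrix moves from day to day. The three terms of $S$ control the idiosyncratic scale, the factor scale and the total variance.

### 2.3 Choice of Tuning Parameters

We use
$$b=\lfloor m^{1/2}\rfloor,\quad q=\lfloor m^{1/4}\rfloor,\quad u=q^{-1/4},\quad n=\lfloor D/3\rfloor,\quad N=\lceil\log D\rceil,\quad\alpha=D^{-1/2},\quad\eta=D^{-1/4}.$$
For large $D$, the forecast then uses only observations from $[0,D]$. The offset $\theta$ keeps the cell boundaries away from atoms of the signals. It can be drawn once from the uniform distribution on $[0,1]$. Only occupied cells need to be stored, so the computation is polynomial in $(p,m,D)$. These choices are made for the proofs and are not tuned for finite samples.

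## 3 Asymptotic Properties

**Assumption 3.1.**

(i) Let the record of asset $i$ on day $l$ consist of $c_{l,i}$ and the increment paths of $\int\mu_i\,dt$, $Z_i$ and $J_i$ over that day. The joint law of all records is invariant under $l\mapsto l+1$ and under permutations of finitely many assets.

(ii) $E\{\Gamma_{1,11}+\Lambda_{1,1}+\int_0^1|\mu_1|\,dt\}<\infty$.

(iii) For each $m$, the noise array is independent of $\mathcal G_\infty$ and stationary under a shift by one day. There is a constant $C$ such that $E(\sum_{j=j_0+1}^{j_0+j_1}\varepsilon_{j,i})^2\le Cj_1$ for all $j_0,j_1,i,m$.

**Remark 3.1.** Condition (i) holds when the assets are drawn at random from a stationary population. It allows permanent differences between assets, sectors, infinitely many factors, leverage effects, long memory and any stationary motion of the loadings. It excludes idiosyncratic correlation confined to clusters of bounded size, which the sparsity condition of Choi and Kim (2024) allows. Condition (iii) places no restriction on the dependence of the noise across assets.

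For $P\in\{2,\dots,\infty\}$, put $\Gamma_l^*=E(\Gamma_l\mid\mathcal I_{l-1}^P)$. Let $x_l^{(s)}$ be the average of $\phi_s(z_{l,i})$ over $i\le P$, which is an almost sure limit if $P=\infty$.

When $P=\infty$, de Finetti's theorem makes the histories $\zeta_i=(z_{l,i})_{l\in\mathbb Z}$ i.i.d. given a random law $\nu$, and $x_l$ is a function of $\nu$. For an infinite positive semidefinite array $A$, let
$$\sigma(A)=\inf\{\omega^\top A\omega:\ \omega_1=1,\ \omega\text{ finitely supported}\}.$$
This is the variance of asset 1 that the other assets cannot hedge.

**Proposition 3.1.** *Suppose that Assumption 3.1(i)–(ii) holds.*

*(i) For each $P$, there are measurable functions $K$ and $G$ such that, almost surely, $\Gamma_{l,ij}^*=K(z_{l,i},z_{l,j},x_l)$ for $i\neq j$ and $\Gamma_{l,ii}^*=G(z_{l,i},x_l)$.*

*(ii) Let $P=\infty$. The kernel $K(\cdot,\cdot,x_l)$ defines a positive semidefinite trace-class operator $\mathsf K_l$ on $L^2(\nu)$. In terms of its eigenpairs $(\lambda_s,\xi_s)$,*
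$$\Gamma_l^*=\Psi_l+\Sigma_l,\qquad\Psi_{l,ij}=\sum_s\lambda_s\xi_s(\zeta_i)\xi_s(\zeta_j),$$
*where $\Sigma_l$ is nonnegative and diagonal, and $\Sigma_{l,11}=\sigma(\Gamma_l^*)$. Moreover, $\sup_pp^{-1}E\tau_r(\Psi_l)\to0$ as $r\to\infty$.*

So an approximate factor structure is a consequence of the assumptions. The main theorem says that it can always be learned.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. For every $\theta$ outside a countable set, which depends on the market, and every $\epsilon>0$,*
$$\sup_{p\ge2}\ \Pr\Big\{p^{-1}\big\|\hat H_{D+1}-E(\Gamma_{D+1}\mid\mathcal I_D^p)\big\|_*>\epsilon\Big\}\longrightarrow0$$
*as $m,D\to\infty$ at arbitrary relative rates.*

**Corollary 3.1.** *Under the conditions of Theorem 3.1, write $A=E(\Gamma_{D+1}\mid\mathcal I_D^p)$. The following quantities tend to zero in probability, uniformly in $p$:*

*(i) the normalized Frobenius error $p^{-1}\|\hat H_{D+1}-A\|_F$;*

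*(ii) the portfolio risk error $\sup\{|\omega^\top(\hat H_{D+1}-A)\omega|:\|\omega\|^2\le B/p\}$, for each fixed $B$;*

*(iii) the excess QLIKE $p^{-1}\mathrm{St}(A,H^c)$ and the precision error $p^{-1}\|(H^c)^{-1}-A^{-1}\|_*$, provided $A\succeq cI$ for a constant $c>0$. Here $H^c$ is $\hat H_{D+1}$ with its eigenvalues below $c$ raised to $c$.*

**Remark 3.2.** The target has nuclear norm $\operatorname{tr}A$, whose mean is $pE\Gamma_{1,11}$. Hence the normalization is the natural one. Unlike the normalized Frobenius norm, it registers errors in the idiosyncratic variances as well as in the factors. By (ii), minimizing predicted risk over any set of such diversified portfolios has vanishing absolute excess risk. Theorem 3.1 gives no rate, and it makes no claim about the max norm or the relative Frobenius norm used by Choi and Kim (2024).

**Remark 3.3.** Exchangeability cannot simply be dropped. Take independent Brownian assets whose daily variances repeat a pattern of length $i$, made of $i$ independent uniform draws from $\{1,2\}$. This market is stationary. For $i>D$, tomorrow's variance is determined by the infinite past but independent of the data. For any forecast, given the data, these diagonal errors independently reach $1/2$ with probability at least $1/2$. So the uniform convergence fails.

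We next ask when the loading matrix can be held fixed. Let $P=\infty$ and $E\Gamma_{1,11}^2<\infty$. By the ergodic theorem, $\bar\Gamma_{ij}=\lim_DD^{-1}\sum_{l\le D}\Gamma_{l,ij}^*$ exists in $L^2$. Let $\bar{\mathsf K}$ be the corresponding operator on $L^2(\nu)$, and let $\Pi$ project onto the closure of its range. Define
$$\pi=E\|\mathsf K_1-\Pi\mathsf K_1\Pi\|_F^2.$$
Stack the conditional expected matrices as $\mathcal Y^*=(\Gamma_l^*)_{l\le D}$, and put
$$\mathcal R_{p,D}(r_1,r_2)=\frac1{Dp^2}\,E\inf\big\|\mathcal Y^*-\mathcal F\times_1Q\times_2Q\times_3V\big\|_F^2 .$$
The infimum is over $\mathcal F\in\mathbb R^{r_1\times r_1\times r_2}$, $Q\in\mathbb R^{p\times r_1}$ and $V\in\mathbb R^{D\times r_2}$, all chosen with hindsight.

**Theorem 3.2.** *Suppose that Assumption 3.1(i)–(ii) holds and $E\Gamma_{1,11}^2<\infty$. Let $p,D\to\infty$.*

*(i) If $\min(r_1,r_2)$ stays bounded, then $\liminf\mathcal R_{p,D}(r_1,r_2)\ge\pi$.*

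*(ii) $\lim_{r\to\infty}\limsup\mathcal R_{p,D}(r,r^2)=\pi$.*

*(iii) $E\sigma(\bar\Gamma)-E\sigma(\Gamma_1^*)=E\operatorname{tr}\{(I-\Pi)\mathsf K_1\}$. In particular, $\pi=0$ if and only if $E\sigma(\bar\Gamma)=E\sigma(\Gamma_1^*)$.*

**Remark 3.4.** The quantity $\sigma(\bar\Gamma)$ is the long-run variance left by the best fixed hedge, while $\sigma(\Gamma_l^*)$ is the variance left by the best hedge for day $l$. So fixed tensors approximate the market arbitrarily well exactly when rebalancing hedges gains nothing. By (ii), constant loadings with a freely varying factor volatility matrix already attain the limit. Adding an idiosyncratic tensor of mean squared norm $o(Dp^2)$ does not change it. The theorem concerns one decomposition over a long span, not refitting on short windows.

**Remark 3.5.** Let $dX_i=(1+\beta_{l,i})\,dW+dW_i$ on day $l$, with independent Brownian motions. Let the $\beta_{\cdot,i}$ be centered stationary Gaussian AR(1) series with variance $s^2$ and coefficient $\varrho\in(-1,1)$, independent of each other and of the Brownian motions. Since $1+\beta_{l,i}=\lim_pp^{-1}\sum_{j\le p}\Gamma_{l,ij}$, past loadings belong to $\mathcal I^\infty_{l-1}$. Hence, for $i\ne j$,
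$$\Gamma_{l,ij}^*=(1+\varrho\beta_{l-1,i})(1+\varrho\beta_{l-1,j}),\qquad\bar\Gamma_{ij}=1,$$
and $\pi=(1+\varrho^2s^2)^2-1$. Thus one factor with persistent, mean-reverting betas defeats every tensor of fixed rank, while ST-POET remains consistent.

The last result gives a rate for Step 3 with a given sort. It needs neither stationarity nor exchangeability.

**Assumption 3.2.** The symmetric matrices $\hat\Gamma_l$ are adapted to a filtration $(\mathcal H_l)$, and $E(\hat\Gamma_{l,ij}^2\mid\mathcal H_{l-1})\le M^2$. The asset labels take $r_1$ values and the market label takes $r_2\le D$ values. The labels of day $l$ are $\mathcal H_{l-1}$-measurable, and no group ever has more than $\kappa p/r_1$ members.

Put $\Gamma_l^\circ=E(\hat\Gamma_l\mid\mathcal H_{l-1})$ and $|A|^2=p^{-2}\sum_{i\ne j}A_{ij}^2$.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds, and let Step 3 average over days $1,\dots,l-1$. Then*
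$$\frac1D\sum_{l=1}^DE|\tilde\Gamma_l-\Gamma_l^\circ|^2\le\inf_{\mathcal F}\frac1D\sum_{l=1}^DE\big|\mathcal F\times_1Q_l\times_2Q_l\times_3v_l-\Gamma_l^\circ\big|^2+8\kappa^2M^2\,\frac{r_2}D\Big(1+\log\frac D{r_2}\Big),$$
*where the infimum is over nonrandom cores.*

*Conversely, for every forecasting rule there is a sequence satisfying Assumption 3.2, with $r_1=\kappa=1$, for which the infimum is zero and the risk of the rule is at least $c_0M^2(r_2/D)\{1+\log(D/r_2)\}$. Here $c_0>0$ is an absolute constant.*

**Remark 3.6.** The core has $r_1^2r_2$ entries, yet the bound involves only $r_2$. Quantile sorts have $\kappa\le2$ for every $r_1\le p$. For such sorts, learning the covariances of many moving groups costs no more, up to a constant, than learning one scalar volatility. The target $\Gamma_l^\circ$ includes any conditional bias of the realized volatility estimator.

## 4 Conclusion

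In a stationary exchangeable market satisfying Assumption 3.1, the conditional expected volatility matrix can be learned without specifying its factor structure or its dynamics, uniformly in the number of assets. The tensor form suffices once its cross-sectional loading matrix is allowed to move. Under second moments, holding that matrix fixed costs exactly $\pi$ in the limit, and this cost is positive precisely when dynamic hedging has value.

This paper is theoretical and contains no numerical study. Extensions to sparse idiosyncratic correlation, and to the relative risk of unconstrained minimum variance portfolios, remain open.

## Appendix: Proofs

We extend the observations to all days. For fixed $(p,m,D)$, every sequence defined in Section 2.2 is then stationary in $l$. Let $\mathcal N$ be the σ-field of the noise.

### A.1 Realized volatility

Let $\Delta_j$ denote the increment over $(t_{j-1},t_j]$, and put $\Gamma_l^q=\sum_{j\le q}\Delta_jZ\,\Delta_jZ^\top$. The martingale property and the independence of the noise give
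$$E(\Gamma_l^q\mid\mathcal I_{l-1}^P\vee\mathcal N)=\Gamma_l^*.\tag{A.1}$$

**Lemma A.1.** *As $m\to\infty$, uniformly in $l,p,i,j$ and for each fixed $s$,*
$$p^{-1}E\|\hat\Gamma_l-\Gamma_l^q\|_*\to0,\qquad E|\hat\Gamma_{l,ij}-\Gamma_{l,ij}|\to0,\qquad E|\hat z_{l,i}^{(s)}-z_{l,i}^{(s)}|\to0.$$

*Proof.* Fix an asset and omit its index. Let $A=\int\mu\,dt$, and let bars denote the averaging in Step 1. Since $|[x+y]_u-[x]_u|\le|y|\wedge2u$,
$$|y_{l,j}-\Delta_jZ|\le|\Delta_j(\bar Z-Z)|+|\Delta_j\bar\varepsilon|+|\Delta_j\bar A|\wedge2u+|\Delta_j\bar J|\wedge2u+(|\Delta_jZ|-u)_+ .$$
We bound the expected sum over $j$ of the square of each term. Each averaging window has length at most $b/m\le1/q$.

- The first is at most four times the integral of $E\gamma$ over a subset of $[l-2,l]$ of measure at most $(q+1)b/m\to0$.
- The second is at most $4Cq/b\to0$.
- The third is at most $4uE\int_{l-2}^l|\mu|\,dt\to0$.
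- The fourth is at most $8u^2E(\Lambda_{l-1}+\Lambda_l)\to0$, because one jump affects at most two increments.
- For the fifth, let $Z'=\int1\{\gamma\le B\}\,dZ$, so that $E(\Delta_jZ')^4\le3B^2/q^2$. Splitting $Z=Z'+(Z-Z')$ gives the bound $6B^2/(qu^2)+2E\int_0^1\gamma1\{\gamma>B\}\,dt$. Let $m\to\infty$ and then $B\to\infty$.

Thus $E\sum_j(y_{l,j}-\Delta_jZ)^2\to0$ uniformly over assets. The inequality $\|UU^\top-VV^\top\|_*\le\|U-V\|_F(\|U\|_F+\|V\|_F)$ and Cauchy–Schwarz give the first claim. They also give $E|\hat\Gamma_{l,ij}-\Gamma_{l,ij}^q|\to0$.

Next, $\Gamma_{l,ij}^q\to\Gamma_{l,ij}$ in probability. The diagonal entries converge in $L^1$ by Scheffé's lemma, and they dominate the others. This proves the second claim. The third holds because $\bar Y_i(t)-X_i(t)\to0$ in probability at each fixed $t$, uniformly in $i$. ∎

### A.2 Proof of Proposition 3.1

(i) The variable $\Gamma_{l,12}^*$ is a function of $(z_{l,i})_{i\le P}$. By exchangeability, it is almost surely invariant under finite permutations of the assets $i\ge3$.

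Moments determine laws on $[-1,1]^{\mathbb N}$, so $x_l$ determines the (limiting) empirical law of the $z_{l,i}$. If $P<\infty$, then $(z_{l,1},z_{l,2},x_l)$ determines the remaining signals up to order. If $P=\infty$, the remaining signals are conditionally i.i.d. given this triple, and the Hewitt–Savage zero–one law applies. In both cases $\Gamma_{l,12}^*$ is a function of the triple. The diagonal is treated in the same way. By Assumption 3.1(i), the same functions serve for all $l,i,j$.

(ii) Condition on $\nu$, and write the two functions as $K_l(\zeta,\zeta')$ and $G_l(\zeta)$. Almost surely $G_l\in L^1(\nu)$ and $K_l(\zeta,\zeta')^2\le G_l(\zeta)G_l(\zeta')$. So $\mathsf K_l$ is symmetric and Hilbert–Schmidt.

For bounded $f$ and $c\in\{0,1\}$, take $\omega=(c,-f(\zeta_2)/p,\dots,-f(\zeta_p)/p)^\top$. The strong laws for means and U-statistics give
$$\omega^\top\Gamma_l^*\omega\longrightarrow cG_l(\zeta_1)-2c(\mathsf K_lf)(\zeta_1)+\langle f,\mathsf K_lf\rangle.$$
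This holds simultaneously for a countable dense set of $f$, and the limit is continuous in $f\in L^2(\nu)$. Hence, for every $f\in L^2(\nu)$, the right side is nonnegative when $c=0$ and at least $\sigma(\Gamma_l^*)\ge0$ when $c=1$.

The first fact gives $\mathsf K_l\succeq0$. In the second, take $f=\sum_{s\le r}\xi_s(\zeta_1)\xi_s$, using only positive eigenvalues, and let $r\to\infty$. We obtain
$$G_l(\zeta_1)-\sum_s\lambda_s\xi_s(\zeta_1)^2\ge\sigma(\Gamma_l^*).$$
Therefore $\operatorname{tr}\mathsf K_l\le\int G_l\,d\nu$, and the series for $\Psi_l$ converges absolutely. Off the diagonal it equals $K_l$ almost surely. This proves the decomposition, with $\Sigma_{l,11}\ge\sigma(\Gamma_l^*)$. The reverse inequality follows from $\omega^\top\Gamma_l^*\omega\ge\omega_1^2\Sigma_{l,11}$.

Finally, removing the first $r$ terms of the series shows that $E\tau_r(\Psi_l)\le pE\sum_{s>r}\lambda_s$. Dominated convergence completes the proof. ∎

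### A.3 Proof of Theorem 3.1

Exclude every $\theta$ that differs by a dyadic rational from an atom of some $z_{1,1}^{(s)}$, or of some $x_1^{(s)}$ for some $P$. This set is countable.

It suffices to prove convergence along an arbitrary sequence $(p,m,D)$ with $m,D\to\infty$. Passing to a subsequence, we may assume either that $p=P$ is constant or that $p\to P=\infty$. All unlabelled limits below are along this sequence. If $P<\infty$, put $\Psi_l=\Gamma_l^*$ and $\Sigma_l=0$. In both cases,
$$\lim_{r\to\infty}\limsup p^{-1}E\tau_r(\Psi_l)=0,\qquad p^{-1}E\|\Sigma_l\|_F\to0.\tag{A.2}$$
For $P=\infty$, the second limit follows from $\|\Sigma_l\|_F\le B\sqrt p+\sum_i(\Gamma_{l,ii}^*-B)_+$ for every $B$.

We first show that some fixed candidate is accurate.

**Lemma A.2.** $\inf_h\limsup p^{-1}E\|H_l^h-\Gamma_l^*\|_*=0$.

*Proof.* Fix $M$ and $k$. Let $a_{l,i}$ and $g_l$ be the labels computed from $z_{l,i}$ and $x_l$. By Lemma A.1 and the choice of $\theta$, both $\Pr(\hat a_{l,i}\ne a_{l,i})$ and $\Pr(\hat g_l\ne g_l)$ tend to zero, uniformly in $l$ and $i$.

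Let $\mathcal J$ consist of the events in $\bigvee_l\mathcal I_l^P$ that are invariant under both the day shift and finite permutations. Any such event can be approximated by events that depend on finitely many days, and these can be shifted into the past. So $\mathcal J\subset\mathcal I_{l-1}^P$ up to null sets.

Fix one of the finitely many cells $(a,a',g)$. Let $\chi_{l,ij}$ indicate that $(a_{l,i},a_{l,j},g_l)$ equals this cell, and define $\hat\chi_{l,ij}$ likewise. We claim that
$$\frac1{np(p-1)}\sum_{l'=l-n}^{l-1}\sum_{i\ne j}\hat\Gamma_{l',ij}\hat\chi_{l',ij}\longrightarrow E(\Gamma_{1,12}\chi_{1,12}\mid\mathcal J)\quad\text{in }L^1.$$
Removing the hats costs $o(1)$ in $L^1$, by Lemma A.1 and the integrability of $\Gamma_{1,12}$. The average over pairs then converges in $L^1$ to the conditional expectation given the permutation-invariant events. This is an identity if $P<\infty$, and reverse martingale convergence otherwise. Its $L^1$ error is the same on every day. The ergodic theorem for the average over days now proves the claim.

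The same argument applies to the cell counts and to the diagonal. Almost surely, the cell occupied by a given pair has positive conditional probability given $\mathcal J$. Taking ratios, we find that
$$\tilde\Gamma_{l,ij}-\big[E(\Gamma_{l,ij}\mid\mathcal J,a_{l,i},a_{l,j},g_l)\big]_M\longrightarrow0$$
in probability, uniformly in $i,j$.

As $k\to\infty$, the conditioning σ-fields increase to the one generated by $(\mathcal J,z_{l,i},z_{l,j},x_l)$, which lies in $\mathcal I_{l-1}^P$. By Proposition 3.1(i) and martingale convergence, the conditional expectation tends to $\Gamma_{l,ij}^*$. Since clipped variables are bounded,
$$\lim_{k\to\infty}\limsup\ \max_{i,j}E\big(\tilde\Gamma_{l,ij}-[\Gamma_{l,ij}^*]_M\big)^2=0.$$

Positive semidefiniteness gives
$$\|\Gamma_l^*-[\Gamma_l^*]_M\|_F^2\le2\operatorname{tr}(\Gamma_l^*)\sum_i\Gamma_{l,ii}^*1\{\Gamma_{l,ii}^*>M\}.$$
By Cauchy–Schwarz, $p^{-1}E\|\Gamma_l^*-[\Gamma_l^*]_M\|_F\to0$ as $M\to\infty$, uniformly in $p$. Together with (A.2), this shows that choosing $M$ and then $k$ makes
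$$\limsup p^{-1}E\Big\{\|\tilde\Gamma_l-\Psi_l\|_F+\sum_i|\tilde\Gamma_{l,ii}-\Gamma_{l,ii}^*|\Big\}\tag{A.3}$$
arbitrarily small.

Now omit $l$, and let $\Psi_{(r)}$ be the best rank-$r$ approximation of $\Psi$. The matrix $\hat\Psi$ is a Frobenius-nearest point to $\tilde\Gamma$ among positive semidefinite matrices of rank at most $r$. So $\|\hat\Psi-\Psi_{(r)}\|_F\le2\|\tilde\Gamma-\Psi_{(r)}\|_F$. Also $\|\Psi-\Psi_{(r)}\|_F^2\le\tau_r(\Psi)\operatorname{tr}\Psi/r$, and $\hat\Psi-\Psi_{(r)}$ has rank at most $2r$. Therefore
$$\|\hat\Psi-\Psi\|_*\le\tau_r(\Psi)+\sqrt{8\tau_r(\Psi)\operatorname{tr}\Psi}+\sqrt{8r}\,\|\tilde\Gamma-\Psi\|_F.$$
Because $\Sigma_{ii}\ge0$, we also have
$$\|H^h-\Gamma^*\|_*\le2\|\hat\Psi-\Psi\|_*+\sum_i|\tilde\Gamma_{ii}-\Gamma_{ii}^*|.$$
Choose $r$ by (A.2), and then $M$ and $k$ by (A.3). ∎

Next we show that the score identifies the target in nuclear norm. Put $\Delta(H,A)=S(H,A)-S(A,A)$. Since $\psi(H,A)-\psi(A,A)=\mathrm{St}(I+A,I+H)$, this is a sum of three nonnegative Stein losses.

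**Lemma A.3.** *(i) For positive semidefinite $H,A,A'$, the score $S(H,A)$ is affine in $A$, and*
$$0\le S(H,A)\le\frac{3\operatorname{tr}(H+A)}p,\qquad|S(H,A)-S(H,A')|\le\frac{3\|A-A'\|_*}p,\qquad\Delta(H,A)\le\frac{3\|H-A\|_*}p .$$

*(ii) If random matrices $H\succeq0$ satisfy $\Delta(H,\Gamma_l^*)\to0$ in probability, then $p^{-1}\|H-\Gamma_l^*\|_*\to0$ in probability.*

*Proof.* (i) We have $0\le\psi(A,A)\le\psi(H,A)\le\operatorname{tr}(H+A)$ and $\|(I+H)^{-1}\|\le1$. These give the first two bounds. For $A_1,A_2\succeq cI$,
$$\mathrm{St}(A_1,A_2)\le\mathrm{St}(A_1,A_2)+\mathrm{St}(A_2,A_1)=\operatorname{tr}\{(A_2^{-1}-A_1^{-1})(A_1-A_2)\}\le c^{-1}\|A_1-A_2\|_*.\tag{A.4}$$
With $c=1$, this gives the third.

(ii) Omit $l$ and write $\Delta=\Delta(H,\Gamma^*)$. Taylor's formula gives
$$x-1-\log x\ge\frac{(x-1)^2}{2(1\vee x)^2}.\tag{A.5}$$
Since $\operatorname{tr}\Gamma^*/p=O_P(1)$, the third Stein loss shows that $\operatorname{tr}(H-\Gamma^*)/p=o_P(1)$. The spectra of $I+H/p$ and $I+\Gamma^*/p$ then lie in $[1,L]$ for some $L=O_P(1)$. By (A.5), the second Stein loss is at least $\|H-\Gamma^*\|_F^2/(2L^4p^2)$. Hence $\|H-\Gamma^*\|_F/p=o_P(1)$.

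Fix $r$. Let the orthonormal columns of $U$ span the orthogonal complement of the $r$ leading eigenvectors of $\Psi$; $U$ is empty if $r\ge p$. Put
$$A_1=I+U^\top\Gamma^*U,\qquad A_2=I+U^\top HU,\qquad T=(I-A_1^{-1/2}A_2A_1^{-1/2})_+.$$
The Stein loss is twice a Gaussian Kullback–Leibler divergence, so it does not increase under marginalization. Thus $\mathrm{St}(A_1,A_2)\le p\Delta$. By (A.5), $\|T\|_F^2\le2p\Delta$, and so $\operatorname{tr}T\le p\sqrt{2\Delta}$.

We have $0\preceq T\preceq I$ and $A_1-A_2\preceq A_1^{1/2}TA_1^{1/2}$. For every $B>0$, we also have $A_1\preceq(1+B)I+U^\top\{\Psi+(\Sigma-BI)_+\}U$. Hence
$$\operatorname{tr}(A_1-A_2)_+\le\operatorname{tr}(A_1T)\le(1+B)p\sqrt{2\Delta}+\tau_r(\Psi)+\sum_i(\Gamma_{ii}^*-B)_+.$$
The matrix $\Gamma^*-H-U(A_1-A_2)U^\top$ has rank at most $2r$ and Frobenius norm at most $\|\Gamma^*-H\|_F$. Its nuclear norm is therefore $o_P(p)$. Letting $r,B\to\infty$ and using (A.2), we get $\operatorname{tr}(\Gamma^*-H)_+=o_P(p)$. The identity
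$$\|H-\Gamma^*\|_*=2\operatorname{tr}(\Gamma^*-H)_++\operatorname{tr}(H-\Gamma^*)$$
finishes the proof. ∎

It remains to analyze Steps 5 and 6. Define $\Phi(R)=-\eta^{-1}\log\sum_h\exp\{-\eta R(h)\}$ and
$$\delta_l=R_{l+1}-R_l=\ell_l-\alpha R_l-(1-\alpha)^n\ell_{l-n}.$$
Hoeffding's lemma and the trivial bound give
$$\Phi(R_{l+1})-\Phi(R_l)\ge\langle w_l,\delta_l\rangle-\min\big(\eta\|\delta_l\|_\infty^2/2,\ 2\|\delta_l\|_\infty\big).\tag{A.6}$$

*The remainder is negligible.* The entries of the pilot are bounded by $N$, so $\operatorname{tr}H_l^h\le2N^2p$. With $s_l=\operatorname{tr}\hat\Gamma_l/p$, Lemma A.3(i) gives $\|\ell_l\|_\infty\le3s_l+6N^2$. Hence $\|\delta_l\|_\infty\le3\bar s+18N^2$, where
$$\bar s=s_l+\alpha\sum_{j<n}(1-\alpha)^js_{l-1-j}+s_{l-n}.$$
By convexity and Lemma A.1,
$$E\bar s1\{\bar s>N^2\}\le2E(\bar s-N^2/2)_+\le6E(\Gamma_{1,11}-N^2/6)_++o(1)\to0.$$
So the minimum in (A.6) has expectation at most $\eta(21N^2)^2/2+42E\bar s1\{\bar s>N^2\}\to0$.

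*The weights compete with every fixed candidate.* By stationarity, the left side of (A.6) has mean zero. Also $(1-\alpha)^nE\|\ell_{l-n}\|_\infty\to0$. Therefore
$$E\langle w_l,\ell_l\rangle\le\alpha E\langle w_l,R_l\rangle+o(1).$$
The quantity $\langle w_l,R_l\rangle$ equals $\Phi(R_l)$ plus $\eta^{-1}$ times the entropy of $w_l$. So it is at most $R_l(h)+3\eta^{-1}\log N$ for every $h$. Moreover $\alpha ER_l(h)\le E\ell_l(h)$ and $\alpha\eta^{-1}\log N\to0$. Thus, for every fixed $h$,
$$E\langle w_l,\ell_l\rangle\le E\ell_l(h)+o(1).$$

By Lemmas A.1 and A.3(i), we may replace $\hat\Gamma_l$ by $\Gamma_l^q$ in these scores at a cost $o(1)$. The weights and candidates are measurable with respect to $\mathcal I_{l-1}^P\vee\mathcal N$, and the score is affine. So (A.1) lets us replace $\Gamma_l^q$ by $\Gamma_l^*$. Subtracting $ES(\Gamma_l^*,\Gamma_l^*)$ gives
$$E\sum_{h'}w_l(h')\Delta(H_l^{h'},\Gamma_l^*)\le3p^{-1}E\|H_l^h-\Gamma_l^*\|_*+o(1).$$
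By Lemma A.2, the left side tends to zero.

*The selected candidate is consistent.* Apply Lemma A.3(ii) to a candidate drawn at random from $w_l$. It shows that $\bar\rho=\sum_hw_l(h)\rho(H_l^h,\Gamma_l^*)$ satisfies $E\bar\rho\to0$. Take $l=D+1$. The triangle inequality and Step 6 give
$$\rho(\hat H_l,\Gamma_l^*)\le\sum_{h'}w_l(h')\rho(\hat H_l,H_l^{h'})+\bar\rho\le\sum_{h,h'}w_l(h)w_l(h')\rho(H_l^h,H_l^{h'})+\bar\rho\le3\bar\rho.$$
This proves the theorem when $P<\infty$.

When $P=\infty$, each $H_l^h$ is measurable with respect to $\mathcal I_{l-1}^p\vee\mathcal N$, and $E(\Gamma_l^*\mid\mathcal I_{l-1}^p\vee\mathcal N)=E(\Gamma_l\mid\mathcal I_{l-1}^p)$. Conditional Jensen and the triangle inequality give
$$E\|E(\Gamma_l\mid\mathcal I_{l-1}^p)-\Gamma_l^*\|_*\le2E\|H_l^h-\Gamma_l^*\|_*$$
for every $h$. By Lemma A.2, the left side is $o(p)$. ∎

### A.4 Proof of Corollary 3.1

Parts (i) and (ii) follow from $\|\cdot\|\le\|\cdot\|_F\le\|\cdot\|_*$. For (iii),
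$$\|H^c-\hat H_{D+1}\|_*=\operatorname{tr}(cI-\hat H_{D+1})_+\le\operatorname{tr}(A-\hat H_{D+1})_+,$$
so $\|H^c-A\|_*\le2\|\hat H_{D+1}-A\|_*$. Now use (A.4) and $(H^c)^{-1}-A^{-1}=(H^c)^{-1}(A-H^c)A^{-1}$. ∎

### A.5 Proof of Theorem 3.2

As an $L^2$ limit, $\bar\Gamma_{ij}$ is a function of $(\nu,\zeta_i,\zeta_j)$. So the proof of Proposition 3.1(ii) applies to $\bar\Gamma$. Moreover,
$$E\Big\|D^{-1}\sum_{l\le D}\mathsf K_l-\bar{\mathsf K}\Big\|_F^2=E\Big(D^{-1}\sum_{l\le D}\Gamma_{l,12}^*-\bar\Gamma_{12}\Big)^2\to0.\tag{A.7}$$
Shifting the days carries $(\mathsf K_{l+1},\bar{\mathsf K})$ unitarily to $(\mathsf K_l,\bar{\mathsf K})$. Hence the law of $(\mathsf K_l,\bar{\mathsf K})$, up to unitary equivalence, does not depend on $l$. Write $\Pi^\perp=I-\Pi$ and $k_l=\operatorname{tr}\mathsf K_l$, so that $Ek_l^2\le E\Gamma_{1,11}^2$.

(i) Every tensor in the infimum has mode-3 rank at most $\min(r_1^2,r_2)$, which is bounded by some $r$. Let $\mathcal T$ be a best approximation to $\mathcal Y^*$ among all tensors of mode-3 rank at most $r$. Then $\|\mathcal T\|_F\le\|\mathcal Y^*\|_F$.

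Put $\mathsf W_l=\mathsf K_l-\Pi\mathsf K_l\Pi$. Let $W_{l,ij}$ be its kernel at $(\zeta_i,\zeta_j)$ for $i\ne j$, set $W_{l,ii}=0$, and let $\mathcal W=(W_l)_{l\le D}$. Since $\langle\mathsf K_l,\mathsf W_l\rangle=\|\mathsf W_l\|_F^2$,
$$E\langle\mathcal Y^*,\mathcal W\rangle=E\|\mathcal W\|_F^2=Dp(p-1)\pi.$$
Let $\Xi=p^{-2}\mathcal M_3(\mathcal W)\mathcal M_3(\mathcal W)^\top$. Then
$$\|\mathcal Y^*-\mathcal T\|_F^2\ge2\langle\mathcal Y^*-\mathcal T,\mathcal W\rangle-\|\mathcal W\|_F^2,\qquad|\langle\mathcal T,\mathcal W\rangle|\le p\sqrt r\,\|\mathcal Y^*\|_F\|\Xi\|^{1/2}.$$
As $E\|\mathcal Y^*\|_F^2\le Dp^2E\Gamma_{1,11}^2$, it suffices to prove that $E\|\Xi\|=o(D)$.

The products $W_{l,12}W_{l',12}$ are uniformly integrable. After truncation at a fixed level, their averages over pairs have variance $O(1/p)$ given $\nu$. Hence
$$\sup_{l,l'}E|\Xi_{ll'}-\langle\mathsf W_l,\mathsf W_{l'}\rangle|\to0.$$

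Write $\mathsf W_l=\mathsf K_l\Pi^\perp+\Pi^\perp\mathsf K_l\Pi$ and $\mathsf N_l=\Pi^\perp\mathsf K_l\Pi^\perp$. Then
$$\langle\mathsf W_l,\mathsf W_{l'}\rangle=\big\langle\mathsf K_l^{1/2}(I+\Pi)\mathsf K_{l'}^{1/2},\ \mathsf K_l^{1/2}\Pi^\perp\mathsf K_{l'}^{1/2}\big\rangle,$$
and so $|\langle\mathsf W_l,\mathsf W_{l'}\rangle|\le2(k_lk_{l'})^{1/2}\langle\mathsf N_l,\mathsf N_{l'}\rangle^{1/2}$. By Cauchy–Schwarz,
$$D^{-2}\sum_{l,l'}|\langle\mathsf W_l,\mathsf W_{l'}\rangle|\le2\Big(D^{-1}\sum_lk_l\Big)\Big\|D^{-1}\sum_l\mathsf N_l\Big\|_F.$$
The right side tends to zero in $L^1$, by (A.7) and $\Pi^\perp\bar{\mathsf K}=0$. Thus $E\sum_{l,l'}|\Xi_{ll'}|=o(D^2)$.

Split the days according to whether $\Xi_{ll}>B$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Therefore
$$\|\Xi\|\le\sum_l\Xi_{ll}1\{\Xi_{ll}>B\}+\Big(B\sum_{l,l'}|\Xi_{ll'}|\Big)^{1/2}.$$
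The $\Xi_{ll}$ are uniformly integrable. Divide by $D$, take expectations and limits, and let $B\to\infty$.

(ii) Let $\Pi_r$ be the spectral projection of $\bar{\mathsf K}$ for the eigenvalues strictly above its $(r+1)$th largest, with the spectrum padded by zeros. It has rank at most $r$ and increases to $\Pi$.

Let the $i$th row $Q_i$ of $Q$ evaluate an orthonormal basis of its range at $\zeta_i$. Let $F_l$ be the matrix of $\Pi_r\mathsf K_l\Pi_r$ in this basis. The slices $QF_lQ^\top$ form a tensor of ranks at most $(r,r,r^2)$.

Its normalized off-diagonal error has mean at most $E\|\mathsf K_1-\Pi_r\mathsf K_1\Pi_r\|_F^2$, which tends to $\pi$ as $r\to\infty$. Its normalized diagonal error is at most
$$\frac2{Dp^2}\sum_{l,i}\big\{(\Gamma_{l,ii}^*)^2+k_l^2\|Q_i\|^4\big\}.$$
This tends to zero in probability, because given $\nu$ the $\|Q_i\|^2$ are i.i.d. with mean at most $r$. The normalized infimum is also at most $(Dp)^{-1}\sum_{l,i}(\Gamma_{l,ii}^*)^2$, which is uniformly integrable. So the diagonal contributes $o(1)$ to $\mathcal R_{p,D}$. Together with (i), this proves (ii).

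(iii) Since $E\bar\Gamma_{11}=E\Gamma_{1,11}^*$, Proposition 3.1(ii) gives
$$E\sigma(\bar\Gamma)-E\sigma(\Gamma_1^*)=E\operatorname{tr}\mathsf K_1-E\operatorname{tr}\bar{\mathsf K}.$$
Stationarity, (A.7) and $|\operatorname{tr}(\Pi_r\mathsf A)|\le\sqrt r\|\mathsf A\|_F$ show that $E\operatorname{tr}(\Pi_r\mathsf K_1)=E\operatorname{tr}(\Pi_r\bar{\mathsf K})$. By monotone convergence, $E\operatorname{tr}(\Pi\mathsf K_1)=E\operatorname{tr}\bar{\mathsf K}$, which proves the identity. Finally, because $\mathsf K_1\succeq0$, we have $\operatorname{tr}(\Pi^\perp\mathsf K_1)=0$ if and only if $\mathsf K_1=\Pi\mathsf K_1\Pi$. ∎

### A.6 Proof of Theorem 3.3

Since $|\Gamma_{l,ij}^\circ|\le M$, it suffices to consider cores with entries in $[-M,M]$. Both forecasts are predictable. So the difference of their expected losses is unchanged when $\Gamma_l^\circ$ is replaced by $\hat\Gamma_l$, and it then splits over cells.

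Fix a cell $(a,a',g)$. Let $p^2o_l$ be the number of ordered pairs in it on day $l$, so that $o_l\le\bar o=\kappa^2/r_1^2$. Let $\bar y_l$ be the mean of $\hat\Gamma_{l,ij}$ over these pairs. Put $O_l=\sum_{s\le l}o_s$ and $f_l(x)=o_l(x-\bar y_l)^2$. Days with $o_l=0$ are omitted from the sums below.

The pilot value $F_l$ minimizes $\sum_{s<l}f_s$ over $[-M,M]$. By induction on $D$, $\sum_{l\le D}f_l(F_{l+1})\le\sum_{l\le D}f_l(x)$ for every $x\in[-M,M]$. The recursion for a weighted mean, together with the monotonicity of clipping, gives $|F_{l+1}-F_l|\le(o_l/O_l)|\bar y_l-F_l|$. By convexity,
$$\sum_l\{f_l(F_l)-f_l(x)\}\le\sum_l\{f_l(F_l)-f_l(F_{l+1})\}\le2\sum_l\frac{o_l^2}{O_l}(\bar y_l-F_l)^2.$$
Here $o_l$ and $O_l$ are predictable, and $E\{(\bar y_l-F_l)^2\mid\mathcal H_{l-1}\}\le4M^2$.

If the market label $g$ occurs on $D_g\ge1$ days, then
$$\sum_l\frac{o_l^2}{O_l}\le\int_0^{\bar oD_g}\Big(1\wedge\frac{\bar o}x\Big)dx=\bar o\,(1+\log D_g).$$
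Sum over the $r_1^2$ pairs $(a,a')$. Then sum over $g$, using $1+\log D_g\le\log(D/r_2)+r_2D_g/D$. This proves the upper bound.

For the converse, let the market labels cycle through their $r_2$ values. Take $\hat\Gamma_l=MB_l\mathbf 1\mathbf 1^\top$, where the $B_l$ are independent Bernoulli variables whose mean depends only on the label. The infimum is then zero.

Give the $r_2$ means independent uniform priors. On the $j$th occurrence of a label, the expected posterior variance of its mean is $1/\{6(j+1)\}$. Since $|\mathbf 1\mathbf 1^\top|^2\ge1/2$, the Bayes risk is at least
$$\frac{M^2r_2}{12D}\sum_{j=1}^{\lfloor D/r_2\rfloor}\frac1{j+1}\ \ge\ c_0M^2\frac{r_2}D\Big(1+\log\frac D{r_2}\Big).$$
The worst-case risk is at least the Bayes risk. ∎
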